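# Optimal Higher-Order Competitive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithms, how many derivative evaluations are needed to solve a convex-concave zero-sum game when each player's loss is only known to be smooth in that player's own variable. Let $Q_x\ge Q_y$ be the players' bounds on their own third derivatives, made dimensionless by the size of their strategy sets and the target accuracy. We show that

$$Q_x^{2/7}+Q_x^{4/15}Q_y^{2/15}$$

evaluations of the gradient and Hessian suffice, without any bound on mixed derivatives. No randomized method using derivatives of arbitrary order can do better. We prove the corresponding result for every order $p\ge2$. It contains the optimal rates for minimization and for saddle point problems as its extreme cases, and it improves on existing methods between them, even for jointly smooth losses. It also settles, for convex-concave games, the proposal of Schäfer and Anandkumar to base second-order methods on biquadratic approximations. The proposed update can stall, whereas the ordinary quadratic model is already robust to strong interactions.

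## 1 Introduction

**Competitive optimization:** We consider the zero-sum game

$$\min_{x\in X}\max_{y\in Y}f(x,y),$$

where $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$ are compact and convex, and $f$ is convex in $x$ and concave in $y$. We look for a pair of strategies with

$$\operatorname{gap}(\hat x,\hat y):=\max_{y\in Y}f(\hat x,y)-\min_{x\in X}f(x,\hat y)\le\epsilon .$$

**Robustness to interactions:** Most algorithms slow down as the mixed derivatives of $f$ grow. Competitive gradient descent (CGD) of Schäfer and Anandkumar (2019) is designed to avoid this. It solves a regularized bilinear approximation of the game at each step, so that the stepsize should be limited only by each player's own curvature.

**The second-order problem:** Schäfer and Anandkumar ask for the analogue of Newton's method. They argue that the usual Taylor expansion ignores the division of the variables between the players. In its place they propose an expansion of degree two in each player separately, with the cubic regularization of Nesterov and Polyak (2006). This raises three questions. Can a second-order method be governed by the players' own smoothness alone? Which local model does it need? How fast can it be?

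**Existing works:** CGD has been extended to many players by Ma et al. (2021) and to a reweighted interaction term by Vyas and Azizzadenesheli (2022). Both use first-order models of each player's own loss.

For convex minimization with Lipschitz $p$-th derivative, the optimal complexity is of order $\epsilon^{-2/(3p+1)}$ (Monteiro and Svaiter, 2013; Gasnikov et al., 2019; Arjevani et al., 2019). For games, the second-order bound $\epsilon^{-2/3}$ of Monteiro and Svaiter (2012) was improved to $\epsilon^{-4/7}$ by Chen et al. (2025). H. Zhang et al. (2026) and X. Zhang et al. (2026) then obtained the optimal order $\epsilon^{-2/(3p-1)}$ for monotone variational inequalities; see Li et al. (2026) for lower bounds for saddle functions. These results assume joint smoothness, so their cost is polynomial in the mixed derivatives of order $p+1$. Doikov and Nesterov (2022) avoid this dependence for composite problems, such as finite maxima, by expanding every component separately.

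Unequal players are well understood at first order (Lin et al., 2020; Ouyang and Xu, 2021; Kovalev and Gasnikov, 2022). We know of no matching bounds for unequal players at higher order.

**Our contributions:** We answer all three questions, at every order $p\ge2$.

- We show that convex-concavity makes the error of the ordinary Taylor model small *relative to the players' own curvature*, however large the mixed derivatives are (Theorem 2.1).
- We build on this an algorithm whose cost is polynomial only in the players' own smoothness constants (Theorem 2.2).
- We prove a matching lower bound for every pair of constants and every local oracle (Theorem 2.3).
- We show that the biquadratic update has no such guarantee (Proposition 2.4).

## 2 The competitive Newton method

Fix an integer $p\ge2$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $p$. Let $X,Y$ have diameters at most $R_x,R_y$. Given $M_x,M_y,\epsilon>0$, let $X^+$ and $Y^+$ be the closed neighborhoods of $X$ and $Y$ of radii $(\epsilon/M_x)^{1/(p+1)}$ and $(\epsilon/M_y)^{1/(p+1)}$.

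We call $f$ *admissible* if it is $C^{p+1}$ near $X^+\times Y^+$ and, on that set, is convex-concave with

$$\|D_x^{p+1}f\|\le M_x,\qquad \|D_y^{p+1}f\|\le M_y .$$

No bound is imposed on mixed derivatives. We let $\Gamma$ be any number with $|f|\le\Gamma\epsilon$ on $X^+\times Y^+$. It will enter only through its logarithm. Define

$$Q_x=\frac{M_xR_x^{p+1}}{\epsilon},\qquad Q_y=\frac{M_yR_y^{p+1}}{\epsilon},\qquad \ell=\log(2+\Gamma+Q_x).$$

We label the players so that $Q_x\ge Q_y$, and assume $Q_x\ge1$.

**Normalization:** By rescaling $x$, $y$ and $f$ we arrange that $M_x=M_y=\epsilon=1$. Both neighborhoods then have radius one, and $Q_x=R_x^{p+1}$, $Q_y=R_y^{p+1}$. The algorithm, Theorem 2.1 and the proofs of all theorems use these units.

Write $Z=X\times Y$ and $F=(\nabla_xf,-\nabla_yf)$. Let $F_z$ be the Taylor polynomial of $F$ at $z$ of degree $p-1$, and let $\Pi$ denote Euclidean projection. For a continuous field $G$ on a compact convex set $U$, we write $\operatorname{Sol}(G,U)$ for a point $z\in U$ with

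$$\langle G(z),z'-z\rangle\ge0\quad\text{for all }z'\in U .$$

Such a point exists, and it is unique if $G$ is strongly monotone.

> **Algorithm 1: Competitive Newton method**
>
> Replace $R_y$ by $\max\{R_y,\,R_x^{(p-1)/(3p+1)}\}$.
> Set $\mu=R_y^{-2}$, $N=\lceil3R_x/R_y\rceil$ and $S=(R_x^pR_y)^{2/(3p-1)}$.
> Choose $x_0=q_0\in X$ and $y_0\in Y$.
>
> For $k=1,\dots,N$:
> 1. Set $a_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}q_{k-1}$.
> 2. Compute $(x_k,y_k)\approx\operatorname{Sol}\big(F+\mu(\,\cdot-(a_k,y_0)),Z\big)$ by the routine TRACK of Section 4, with guess $(a_k,y_{k-1})$ and parameter $T_k=\lceil S/k\rceil$.
> 3. Set $q_k=\Pi_X\big(q_{k-1}-\frac k2(a_k-x_k)\big)$.
>
> Return $x_N$ and $\bar y=\frac2{N(N+1)}\sum_k k\,y_k$.

The accuracy required in step 2 is specified in Appendix A.3.

**How to approximate a game to higher order:** The error $F-F_z$ can be arbitrarily large for admissible $f$. To find the right quantity to compare it with, fix $z^*=(x^*,y^*)\in Z$ and set

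$$V(u)=f(x^*+u_x,y^*)-f(x^*,y^*+u_y)-\langle F(z^*),u\rangle .$$

This is the sum of the two players' Bregman divergences, each taken with the opponent held fixed. In particular $V\ge0$.

**Theorem 2.1.** *There is a constant $C_0$, depending only on $p$, such that for admissible $f$, $z^*\in Z$ and $\|u\|,\|v\|\le s\le1/8$,*

$$\big|\langle (F-F_{z^*+u})(z^*+v),\,v\rangle\big|\le C_0\,s\,\big(V(u)+V(v)\big)+C_0\,s^{p+1}\log(1/s).$$

The reason is that a convex-concave function cannot have large nonlinear interactions unless the players also have large curvature of their own. Only the bilinear term escapes this constraint. CGD has to add that term to the linear model, but from order two on it is already part of the Taylor expansion.

The use of convexity to control higher derivatives by curvature is familiar from Nemirovski (1999) and Nesterov (2021). Our passage from separate to joint regularity follows the polynomial approximation method of Bernstein and Campanato, as in Journé (1988).

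**Rigorous results on complexity:** The following two theorems are our main result. Their proofs, and that of Theorem 2.1, are in the appendix. Put

$$\mathcal S_p=Q_x^{\frac2{3p+1}}+\Big(Q_x^{\frac p{p+1}}\,Q_y^{\frac1{p+1}}\Big)^{\frac2{3p-1}} .$$

**Theorem 2.2.** *For every admissible $f$, in every dimension, Algorithm 1 returns a pair with gap at most $\epsilon$. It evaluates the derivatives of $f$ up to order $p$ at no more than $C\,\mathcal S_p\,\ell^4$ points of $Z$.*

Call an oracle *local* if its answer depends only on the germ of $f$ at the query point. This includes oracles that return the biquadratic expansion, or all derivatives.

**Theorem 2.3.** *Fix $M_x,M_y,R_x,R_y,\epsilon$ as above and an integer $K\ge1$. Let $X,Y$ be balls of diameters $R_x,R_y$ in sufficiently high dimension. For every randomized algorithm making $K$ queries in $X^+\times Y^+$ to a local oracle, there is an admissible $f\in C^\infty$ with $\Gamma\le CQ_x$ such that, with probability at least $9/10$, the output satisfies*

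$$\frac{\operatorname{gap}}{\epsilon}\ \ge\ c\left(\frac{Q_x}{K^{(3p+1)/2}}+\frac{Q_x^{p/(p+1)}Q_y^{1/(p+1)}}{K^{(3p-1)/2}}\right).$$

*Thus accuracy $\epsilon$ requires $\Omega(\mathcal S_p)$ queries. If $M_x=M_y=\rho$, the full derivative of $f$ also satisfies $\|D^{p+1}f\|\le\rho$.*

**Why not use the biquadratic model?** Theorem 2.3 shows that its additional terms cannot improve the rate by more than logarithms. They can also do harm. Let $\mathcal T_k(a,b)$ be the Taylor expansion of $f(x_k+a,y_k+b)$ of degree two in each of $a$ and $b$. The *biquadratic method* moves by the Nash equilibrium of

$$\min_a\max_b\ \mathcal T_k(a,b)+\tfrac\sigma3\big(\|a\|^3-\|b\|^3\big).$$

**Proposition 2.4.** *For every $\sigma>0$ and $K\ge1$ there are smooth convex-concave functions on $\mathbb R^2$, arbitrarily close to $(x^2-y^2)/2$ in $C^3$, with the following property. Started at $(1,1)$, the biquadratic method has uniquely defined iterates up to step $K$, and all of them satisfy $x_k\ge1/2$.*

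*Proof.* Suppose $y_k>0$ and consider the local game

$$x_ka-y_kb+\tfrac12(a^2-b^2)+\kappa_ka^2b^2+\tfrac\sigma3(|a|^3-|b|^3).\tag{1}$$

The best response $b_0$ to $a=0$ lies in $(-y_k,0)$. Fix a compact interval $I\subset(-y_k,0)$ with $b_0$ in its interior.

For $b\in I$, the unique best response satisfies $|a(b)|\le|x_k|/(2\kappa_kb^2)$. Hence $\kappa_ka(b)^2\to0$ uniformly as $\kappa_k\to\infty$. The best response to $a(b)$ is then unique, continuous in $b$, and uniformly close to $b_0$. For large $\kappa_k$ the composed response maps $I$ into itself, so it has a fixed point. This gives an equilibrium with $|a|\le1/(2K)$ and $0<y_k+b<y_k$. It is the only one, because saddle points are interchangeable and both best responses are unique.

Define $\kappa_k$ and the distinct points $z_k=(x_k,y_k)$ recursively in this way. Let $\chi$ be smooth, compactly supported and equal to one near zero, and set

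$$f=\tfrac12(x^2-y^2)+\sum_{k<K}\kappa_k(x-x_k)^2(y-y_k)^2\,\chi\big((z-z_k)/h\big).$$

For small $h$, the local game at $z_k$ is (1) up to a constant. The sum tends to zero in $C^3$ as $h\to0$. ∎

## 3 Minimization, monotonicity, or competition?

To compare with earlier methods, take $p=2$ and $R_x\ge R_y$, and suppose that the full Hessian is $\rho$-Lipschitz. Up to logarithms, the bounds are as follows.

| Method | Number of evaluations |
|---|---|
| Minimization only (Monteiro and Svaiter, 2013) | $(\rho R_x^3/\epsilon)^{2/7}$ |
| Monteiro and Svaiter (2012) | $(\rho R_x^3/\epsilon)^{2/3}$ |
| Chen et al. (2025) | $(\rho/\epsilon)^{4/7}(R_xR_y)^{6/7}$ |
| H. Zhang et al. (2026), X. Zhang et al. (2026) | $(\rho R_x^3/\epsilon)^{2/5}$ |
| Algorithm 1 (optimal) | $(\rho R_x^3/\epsilon)^{2/7}+(\rho R_x^2R_y/\epsilon)^{2/5}$ |

Three cases illustrate the difference.

- *Strong interactions.* Add $\alpha\sum_iy_ih_i(x)$ to an admissible game, where the $h_i$ are convex quadratics and $Y^+$ lies in the positive orthant. Then $\rho$ grows linearly in $\alpha$, while $M_x$ and $M_y$ do not change. The earlier bounds grow at least like $\alpha^{2/5}$, and that of Theorem 2.2 like $\log^4\alpha$.
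- *Unequal players.* If $M_x=M_y=\rho$ and $Q_y=Q_x^{2/5}$, the best earlier bounds for games in the table are $Q_x^{2/5}$. The true complexity is $Q_x^{8/25}$.
- *A simple opponent.* Whenever $Q_y\le Q_x^{1/7}$, the game is no harder than minimization in $x$ alone. At order $p$ the threshold is $Q_x^{(p-1)/(3p+1)}$.

The hard instance of Theorem 2.3 explains the two terms. It is a smoothed augmented Lagrangian for a chain of constraints $x_{j-1}-x_j\le r$. Force is passed along the chain both by the penalty, which gives the minimization rate, and by the multipliers, which give the competitive rate.

## 4 Implementation

Step 2 of Algorithm 1 uses three nested routines. Each returns a point of $Z$ within a prescribed distance $\delta$ of an exact solution. In every call, $\log(1/\delta)=O(\ell)$ and $\lambda\ge R_x^{-2}$, and we assume this below.

Define the trust radius

$$r(\lambda)=c_0\min\{1,\lambda\}^{1/(p-1)}/\ell .$$

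For a small enough constant $c_0$, every $0<s\le2r(\lambda)$ satisfies

$$s\le\tfrac18,\qquad C_0s\le\tfrac15,\qquad C_0s^{p-1}\log(1/s)\le\tfrac\lambda5 .\tag{2}$$

**Solving the game in a trust region:** Let $G=F+\lambda(\cdot-a)$ for any point $a$. Let $w\in Z$, $r=r(\lambda)$ and $U=Z\cap B(w,r)$. The routine LOCAL starts at $z=w$ and repeats

$$z\leftarrow\operatorname{Sol}\big(F_z+\lambda(\cdot-a),U\big).$$

**Lemma 4.1.** *LOCAL approximates $\operatorname{Sol}(G,U)$ with $O(\ell)$ evaluations.*

This is the only place where $f$ is accessed. For $p=2$ each step is a strongly monotone affine variational inequality. For $p\ge3$ it is a polynomial one, which need not be monotone. We count derivative evaluations and make no claim about the arithmetic cost of these steps.

**Moving the trust region:** The routine PROX calls LOCAL with accuracy $\min\{\delta,r^2/(128R_x)\}$. If the result is within $r/2$ of $w$, it returns the result. Otherwise it moves $w$ there and repeats. This adapts the ball oracle approach to minimization (Carmon et al., 2020; Gruntkowska et al., 2025).

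**Lemma 4.2.** *From a guess $w$ at distance $d$ from $\operatorname{Sol}(G,Z)$, PROX approximates this point with $O(\ell(1+d^2/r^2))$ evaluations.*

**Predicting the next move:** Now let $G=F+\mu(\cdot-a)$ with $a\in Z$. Let $w\in Z$ be a guess and $1\le T\le\lceil S\rceil$ an integer. Set

$$G_j=G+(2^j-1)\mu(\cdot-w),\qquad \mathcal R_j(b)=\operatorname{Sol}\big(G_j+T2^j\mu(\cdot-b),Z\big).$$

The routine TRACK starts from $w$ and runs stages $j=J-1,\dots,0$, where $J=O(\ell)$. Stage $j$ takes the previous output as $\tilde z_0$ and sets $\tilde z_{-1}=\tilde z_0-(\tilde z_0-w)/T$. It then performs $O(T\ell)$ steps

$$\tilde z_{k+1}\approx\mathcal R_j(\tilde z_k).$$

Each step is computed by PROX to accuracy $\delta/(2T+2)$, from the extrapolated guess $\Pi_Z(2\tilde z_k-\tilde z_{k-1})$. We first decrease $\delta$, if necessary, so that $\delta\le r(T\mu)$.

**Lemma 4.3.** *From a guess $w$ at distance $d$ from $\operatorname{Sol}(G,Z)$, TRACK approximates this point with*

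$$O\Big(\ell^3T+\frac{\ell^2d^2}{T^2\,r(T\mu)^2}\Big)$$

*evaluations. It does not need to know $d$.*

Optimizing over $T$ gives the exponent $2/(3p-1)$, which for jointly smooth problems is due to H. Zhang et al. (2026) and X. Zhang et al. (2026). The outer loop is the accelerated proximal method of Güler (1992), applied to one player as in Lin et al. (2020). Our improvement for unequal players comes from showing that its potential also pays for the movement of the *other* player.

## 5 Conclusion and outlook

Up to logarithms, the higher-order complexity of a convex-concave game is determined by one number per player, and it is attained with ordinary Taylor models.

Three questions remain. First, our bounds differ by a factor $\ell^4$, and the algorithm needs to know the problem constants. Second, we use convex-concavity in a neighborhood of the strategy sets. This is automatic for games that are convex-concave on the whole space, but it can fail for Lagrangians whose multipliers reach zero, and mixed-order models may be necessary there. Third, Theorem 2.1 uses the zero-sum structure, and we do not know its counterpart for general-sum games.

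## A Proofs of convergence

### A.1 The relative Taylor estimate

We reduce Theorem 2.1 to functions of four variables $(\alpha,\beta)\in\mathbb R^2\times\mathbb R^2$. Write $\square_\tau=[-\tau,\tau]^4$, and $\|\cdot\|_\square$ for the supremum norm on a cube. By scaling and equivalence of norms, a polynomial $P$ of degree at most $2p$ on a cube $\square$ of radius $\tau$ satisfies

$$\|D^jP\|_\square\le C\tau^{-j}\|P\|_\square .\tag{3}$$

**Lemma A.1.** *Let $k\le p$. Suppose that on a cube, every section $\phi(\cdot,\beta)$ and $\phi(\alpha,\cdot)$ is uniformly within $\eta$ of a polynomial of degree at most $k$. Then $\phi$ is uniformly within $C\eta$ of a polynomial of degree at most $k$ in each of $\alpha$ and $\beta$.*

*Proof.* Let $I_\alpha,I_\beta$ be Lagrange interpolation of degree $k$ at a fixed unisolvent set of nodes, scaled to the two squares. Their operator norm $\Lambda$ depends only on $k$. Both $\phi-I_\alpha\phi$ and $\phi-I_\beta\phi$ are bounded by $(1+\Lambda)\eta$. The claim follows from

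$$\phi-I_\alpha I_\beta\phi=(\phi-I_\alpha\phi)+I_\alpha(\phi-I_\beta\phi).\qquad∎$$

**Lemma A.2.** *Let $L=2^J\ge2$ with $J$ an integer, and let $\phi$ be $C^{p+1}$ near $\square_L$. Suppose that on $\square_L$ it is convex in $\alpha$, concave in $\beta$, and satisfies $\|D_\alpha^{p+1}\phi\|,\|D_\beta^{p+1}\phi\|\le M$ and*

$$\Delta(\alpha,\beta):=\phi(\alpha,0)+\phi(-\alpha,0)-\phi(0,\beta)-\phi(0,-\beta)\le\eta .$$

*Then for all $t,t'\in\square_1$,*

$$\|D^p\phi(t)-D^p\phi(t')\|\le C\big(\eta L^{-p-1}+M\log L\big).$$

*Proof.* We first show that $\phi$ is nearly bilinear on the largest cube. The second differences

$$\begin{aligned}\Delta_1(\alpha,\beta)&=\phi(\alpha,\beta)+\phi(-\alpha,\beta)-2\phi(0,\beta),\\ \Delta_2(\alpha,\beta)&=2\phi(\alpha,0)-\phi(\alpha,\beta)-\phi(\alpha,-\beta)\end{aligned}$$

are nonnegative. The four values $\phi(\pm\alpha,\pm\beta)$ cancel in the sum

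$$\Delta_1(\alpha,\beta)+\Delta_1(\alpha,-\beta)+\Delta_2(\alpha,\beta)+\Delta_2(-\alpha,\beta)=2\Delta(\alpha,\beta).$$

Hence $\Delta_1,\Delta_2\le2\eta$. Every convex $g$ satisfies

$$0\le g(\alpha)-g(0)-\langle\nabla g(0),\alpha\rangle\le g(\alpha)+g(-\alpha)-2g(0),$$

so every section of $\phi$ is within $2\eta$ of an affine function. Lemma A.1 gives a polynomial $P_*$ of total degree at most two with $\|\phi-P_*\|_{\square_L}\le C\eta$. Since $p\ge2$, we have $D^{p+1}P_*=0$.

Next we descend to unit scale. By Taylor's theorem and Lemma A.1, on every subcube of radius $\tau$ the function $\phi$ is within $CM\tau^{p+1}$ of a polynomial of degree at most $2p$. Let $P_j$ be this polynomial for $\square_{2^j}$. Applying (3) to $P_J-P_*$ and to $P_{j+1}-P_j$ gives

$$\|D^{p+1}P_J\|_{\square_L}\le C(\eta L^{-p-1}+M),\qquad \|D^{p+1}(P_{j+1}-P_j)\|_{\square_{2^j}}\le CM .$$

Summing over $j$, we obtain

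$$\|D^{p+1}P_1\|_{\square_2}\le C(\eta L^{-p-1}+MJ).\tag{4}$$

Finally, fix $t\in\square_1$, and let $P^t_i$ be the polynomial for the cube $t+\square_{2^{-i}}$, $i\ge0$. By (3),

$$\|D^p(P^t_0-P_1)(t)\|\le CM,\qquad\|D^p(P^t_{i+1}-P^t_i)(t)\|\le CM2^{-i}.$$

On its cube, $P_i^t$ differs by $o(2^{-ip})$ from the Taylor polynomial of $\phi$ at $t$ of degree $p$. So (3) also gives $D^pP^t_i(t)\to D^p\phi(t)$. Therefore $\|D^p\phi-D^pP_1\|_{\square_1}\le CM$, and the claim follows from (4). ∎

*Proof of Theorem 2.1.* Let $L$ be the largest power of two not exceeding $1/(4s)$. Then $L\ge2$ and $1/L<8s$. Set

$$\phi(\alpha,\beta)=f(x^*+\alpha_1u_x+\alpha_2v_x,\ y^*+\beta_1u_y+\beta_2v_y).$$

On $\square_L$ each player moves by at most $2Ls\le1/2$. Thus $\phi$ is convex-concave there, and we may take $M=Cs^{p+1}$.

To bound $\eta$, write $V(u)=V_x(u_x)+V_y(u_y)$, where $V_x,V_y$ are the two Bregman divergences. They are convex and nonnegative, and they vanish at zero. We have

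$$\Delta(\alpha,\beta)=\sum_\pm V_x\big(\pm(\alpha_1u_x+\alpha_2v_x)\big)+\sum_\pm V_y\big(\pm(\beta_1u_y+\beta_2v_y)\big).$$

The function $b(\tau)=V_x(\tau u_x)$ lies in $[0,V(u)]$ for $\tau\in[0,1]$, and $|b^{(p+1)}|\le s^{p+1}$ for $|\tau|\le2L$. Its Taylor polynomial of degree $p$ at zero is thus bounded by $V(u)+s^{p+1}$ on $[0,1]$. Its coefficients obey the same bound up to a constant. Hence

$$b(\tau)\le CL^pV(u)+C(Ls)^{p+1}\qquad(|\tau|\le2L).$$

The same argument applies along $v_x$, $u_y$ and $v_y$. By convexity,

$$V_x(\alpha_1u_x+\alpha_2v_x)\le\tfrac12V_x(2\alpha_1u_x)+\tfrac12V_x(2\alpha_2v_x),$$

and likewise for $V_y$. So we may take $\eta=CL^p(V(u)+V(v))+C(Ls)^{p+1}$. By Lemma A.2, the oscillation of $D^p\phi$ on $\square_1$ is at most

$$Cs\big(V(u)+V(v)\big)+Cs^{p+1}\log(1/s).$$

In these coordinates, $\langle F,v\rangle$ is the function $g=\partial_{\alpha_2}\phi-\partial_{\beta_2}\phi$. The quantity to be estimated is the remainder at $(0,1,0,1)$ of the degree $p-1$ Taylor expansion of $g$ about $(1,0,1,0)$. It is at most $C$ times the oscillation of $D^{p-1}g$ on $\square_1$. ∎

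### A.2 The inner routines

Convex-concavity and $|f|\le\Gamma$ on $X^+\times Y^+$ give $\|F\|\le3\Gamma$ on $Z$. The diameter of $Z$ is at most $2R_x$, and $F$ is monotone on $Z$.

*Proof of Lemma 4.1.* Let $z^*=\operatorname{Sol}(G,U)$, and let $z=z^*+u$ and $z'=z^*+v$ be consecutive iterates. The two variational inequalities give

$$\langle F_z(z')+\lambda(z'-a),v\rangle\le0\le\langle F(z^*)+\lambda(z^*-a),v\rangle .$$

Convex-concavity gives $V(v)\le\langle F(z')-F(z^*),v\rangle$. With $W(v)=V(v)+\lambda\|v\|^2$, we obtain

$$W(v)\le\langle F(z')-F_z(z'),v\rangle\le\tfrac15\big(W(u)+W(v)\big).$$

The last step uses Theorem 2.1 with $s=\max\{\|u\|,\|v\|\}\le2r$, together with (2). Thus $W(v)\le W(u)/4$. Initially $W\le3\Gamma+\lambda$, so after $k$ steps the squared error is at most $4^{-k}(1+3\Gamma/\lambda)$. ∎

*Proof of Lemma 4.2.* Let $z^*=\operatorname{Sol}(G,Z)$ and $\hat w=\operatorname{Sol}(G,Z\cap B(w,r))$. We claim that $\langle\hat w-w,z^*-\hat w\rangle\ge0$. Otherwise $z^*-\hat w$ is a nonzero feasible direction at $\hat w$, so $\langle G(\hat w),z^*-\hat w\rangle\ge0$. Together with the inequality defining $z^*$, this contradicts strong monotonicity. Hence

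$$\|\hat w-z^*\|^2\le\|w-z^*\|^2-\|\hat w-w\|^2 .$$

If PROX stops, then $\|\hat w-w\|<r$. The ball constraint is then inactive, and $\hat w=z^*$. If it does not stop, then $\|\hat w-w\|\ge r/4$. Replacing $\hat w$ by its computed approximation changes the squared distance to $z^*$ by at most $r^2/32$. So each move reduces $\|w-z^*\|^2$ by at least $r^2/32$. ∎

*Proof of Lemma 4.3.* Let $z^{(j)}=\operatorname{Sol}(G_j,Z)$, so that $z^{(0)}$ is the target. For $j\ge1$, the two variational inequalities and monotonicity of $G$ give $\langle z^{(j)}-w,z^{(0)}-z^{(j)}\rangle\ge0$. Therefore $\|z^{(j)}-w\|\le d$.

Since $G_j$ is $2^j\mu$-strongly monotone, we also have $\|z^{(j)}-w\|\le\|G(w)\|/(2^j\mu)$. So $w$ is within $\delta$ of $z^{(J)}$ for some $J=O(\ell)$. It remains to show that stage $j$ turns a $\delta$-approximation of $z^{(j+1)}$ into one of $z^{(j)}$, and to bound its cost.

The map $\mathcal R=\mathcal R_j$ fixes $z^{(j)}$. By strong monotonicity,

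$$(1+1/T)\,\|\mathcal Rb-\mathcal Rb'\|^2\le\langle\mathcal Rb-\mathcal Rb',b-b'\rangle .\tag{5}$$

In particular, $\mathcal R$ contracts by the factor $T/(T+1)$. It follows that

$$\|\tilde z_k-z^{(j)}\|\le2R_x\big(\tfrac T{T+1}\big)^k+\delta/2,$$

so $O(T\ell)$ steps suffice.

For the cost, consider the exact sequence

$$z_0=z^{(j+1)},\qquad z_{-1}=z_0-(z_0-w)/T,\qquad z_{k+1}=\mathcal Rz_k\quad(k\ge0).$$

Because $G_j(z_0)+T2^j\mu(z_0-z_{-1})=G_{j+1}(z_0)$, we also have $z_0=\mathcal Rz_{-1}$. By (5), the increments $h_k=z_k-z_{k-1}$ satisfy $\|h_{k+1}-h_k\|^2\le\|h_k\|^2-\|h_{k+1}\|^2$ for $k\ge0$. Thus

$$\sum_{k\ge0}\|z_{k+1}-2z_k+z_{k-1}\|^2\le\|h_0\|^2\le d^2/T^2 .$$

Contraction and induction give $\|\tilde z_k-z_k\|\le\delta$ for all $k\ge-1$. So the guess in step $k$ is within $\|z_{k+1}-2z_k+z_{k-1}\|+4\delta$ of $\mathcal R\tilde z_k$.

The operator defining $\mathcal R$ has the form $F+\lambda(\cdot-a')$ with $\lambda\ge T\mu$. By Lemma 4.2 and $\delta\le r(T\mu)$, the stage costs

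$$O\Big(\ell^2T+\frac{\ell\, d^2}{T^2r(T\mu)^2}\Big).$$

There are $O(\ell)$ stages. ∎

### A.3 Proof of Theorem 2.2

After the first line of Algorithm 1 we have $1\le R_y\le R_x$, and $S$ equals the larger of the two terms of $\mathcal S_p$. Moreover,

$$N\le4R_x/R_y\le4S,\qquad R_x^2\le S^3 .$$

Set $\tilde f(x,y)=f(x,y)-\frac\mu2\|y-y_0\|^2$ and $\varphi_k=\tilde f(x_k,y_k)$. For $k\ge1$ and all $(x,y)\in Z$,

$$\tilde f(x_k,y)\le\varphi_k-\tfrac\mu2\|y-y_k\|^2+\zeta,\tag{6}$$

$$\tilde f(x,y_k)\ge\varphi_k+\mu\langle a_k-x_k,x-x_k\rangle-\zeta.\tag{7}$$

For the exact solution of step 2, these hold with $\zeta=0$, by optimality, strong concavity in $y$ and convexity in $x$. For a $\delta$-approximation they hold with $\zeta=C(\Gamma+R_x)\delta$. We choose $\delta\le N^{-2}$ so that $\zeta\le1/(12N)$, which is possible with $\log(1/\delta)=O(\ell)$.

Let $A_k=k(k+1)/2$. For $k\ge2$, combine (7) at $x=x_{k-1}$ with (6) for index $k-1$ at $y=y_k$. This gives

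$$\varphi_k-\varphi_{k-1}\le\mu\langle a_k-x_k,x_k-x_{k-1}\rangle-\tfrac\mu2\|y_k-y_{k-1}\|^2+2\zeta .$$

Multiply by $A_{k-1}$, add $k$ times (7), and use $A_ka_k=A_{k-1}x_{k-1}+kq_{k-1}$. Since $A_0=0$, we obtain for every $k\ge1$

$$\begin{aligned}A_k\varphi_k-A_{k-1}\varphi_{k-1}-k\tilde f(x,y_k)\le{}&\mu k\langle a_k-x_k,q_{k-1}-x\rangle-\mu A_k\|a_k-x_k\|^2\\&-\tfrac\mu2A_{k-1}\|y_k-y_{k-1}\|^2+2A_k\zeta .\end{aligned}$$

By step 3 of the algorithm,

$$k\langle a_k-x_k,q_{k-1}-x\rangle\le\|q_{k-1}-x\|^2-\|q_k-x\|^2+\tfrac{k^2}4\|a_k-x_k\|^2 .$$

Summing over $k$ yields, for every $x\in X$,

$$A_N\varphi_N-\sum_{k=1}^Nk\tilde f(x,y_k)+\frac\mu4E\le\mu R_x^2+2NA_N\zeta,\tag{8}$$

where

$$E=\sum_{k=1}^N\Big(k^2\|a_k-x_k\|^2+k(k-1)\|y_k-y_{k-1}\|^2\Big).$$

*Accuracy.* By (8), (6) and concavity in $y$,

$$\tilde f(x_N,y)-\tilde f(x,\bar y)\le\frac{\mu R_x^2}{A_N}+(2N+1)\zeta\le\frac29+\frac14 .$$

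Passing from $\tilde f$ to $f$ adds at most $\mu R_y^2/2=1/2$. Hence $\operatorname{gap}(x_N,\bar y)\le1$.

*Cost.* Take $x=x_N$ in (8) and use (6) at each $y_k$. This gives $\frac\mu4E\le\mu R_x^2+A_N/4$. Since $A_N\le16\mu R_x^2$, we get $E\le20R_x^2$.

Let $d_k$ be the distance from the guess $(a_k,y_{k-1})$ to the exact solution of step 2. Using $\|y_1-y_0\|\le R_x$ and $\delta\le N^{-2}$, we conclude that

$$\sum_{k=1}^Nk^2d_k^2\le CR_x^2 .$$

We also have $\sum_kT_k=O(S\ell)$, $T_k\ge S/k$ and $T_k\mu\ge S/(4R_xR_y)$. By Lemma 4.3, the total number of evaluations is at most

$$C\ell^4\left[S+\frac{R_x^2}{S^2}+\frac{R_x^2}{S^2}\Big(\frac{R_xR_y}S\Big)^{2/(p-1)}\right].$$

The second term in brackets is at most $S$. The third equals $S$, because $S^{3p-1}=R_x^{2p}R_y^2$. ∎

## B Details regarding the lower bound

We prove Theorem 2.3. Hiding a randomly rotated chain behind flat regions is a technique of Woodworth and Srebro (2016). The underlying constraint chain is related to that of Ouyang and Xu (2021).

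**The instance:** Take $X,Y$ centered at zero. Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,1]$, $0\le\psi''\le1$, and $\psi''=1$ on $[3,\infty)$. Then

$$\tfrac12(t-3)_+^2\le\psi(t)\le\tfrac12t^2 .$$

Draw independent, uniformly random orthonormal systems $e_0,\dots,e_K\in\mathbb R^m$ and $e'_1,\dots,e'_K\in\mathbb R^n$. In this appendix, $x_j=\langle x,e_j\rangle$ and $y_j=\langle y,e'_j\rangle$. Set

$$r=\frac{R_x}{20K^{3/2}},\qquad b=\frac{R_y}{2\sqrt K},\qquad\lambda=\frac{r^{p-1}}{3^{p+1}\|\psi^{(p+1)}\|_\infty},\qquad g=\lambda(b+r),$$

$$f(x,y)=-g\,x_0+\lambda r^2\sum_{j=1}^K\psi\Big(\frac{y_j+x_{j-1}-x_j}r\Big)-\frac\lambda2\|y\|^2 .$$

This function is convex in $x$ because $\psi''\ge0$, and concave in $y$ because $\psi''\le1$. The linear map $(x,y)\mapsto(y_j+x_{j-1}-x_j)_j$ has norm at most $3$. The choice of $\lambda$ therefore gives $\|D^{p+1}f\|\le1$. Also $|f|\le CR_x^{p+1}=CQ_x$ on $X^+\times Y^+$.

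**The gap is large unless $x_K$ is large:** Let

$$x^\circ=\frac{R_x}{2\sqrt{K+1}}\sum_je_j\in X,\qquad y^\circ=b\sum_je'_j\in Y .$$

All differences $x^\circ_{j-1}-x^\circ_j$ vanish. The upper bound on $\psi$ gives, for every $y$,

$$f(x^\circ,y)\le-g\,x_0^\circ\le-7gKr .$$

For arbitrary $x$, write $t_j=x_{j-1}-x_j$. Apply $\frac12s_+^2\ge\theta s-\frac12\theta^2$ with $\theta=b+r$ to get

$$\tfrac\lambda2\big[(b+t_j-3r)_+^2-b^2\big]\ge g(t_j-3r)-\tfrac\lambda2r^2\ge g(t_j-4r).$$

Summing over $j$ gives $f(x,y^\circ)\ge-g\,x_K-4gKr$. So every $(x,y)\in Z$ with $|x_K|\le r$ satisfies

$$\operatorname{gap}(x,y)\ge2gKr\ge c\left(\frac{R_x^{p+1}}{K^{(3p+1)/2}}+\frac{R_x^pR_y}{K^{(3p-1)/2}}\right).\tag{9}$$

**The algorithm does not find $e_K$:** Regard the output as query number $K+1$. Call query $k$ *good* if

$$|x_j|<r/3\ \text{ for all }j\ge k-1,\qquad |y_j|<r/3\ \text{ for all }j\ge k .$$

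Let $f_k$ be $f$ with its sum restricted to $j\le k$. Near a good $k$-th query, $f$ coincides with $f_{k-1}$.

Consider the auxiliary run in which query $k$ is always answered using $f_{k-1}$. In this run, query $k$ depends only on the algorithm's random seed and on the vectors of index at most $k-2$. Conditionally on these, each remaining vector is uniform on the unit sphere of a subspace of dimension at least $\min\{m,n\}-K$.

Each block of a query has norm at most $2R_x$. By Chebyshev's inequality and a union bound, the probability that some query is not good is at most

$$\frac{CK^2R_x^2}{r^2(\min\{m,n\}-K)} .$$

This is below $1/10$ for sufficiently large $m$ and $n$.

If all queries are good, then by locality and induction the auxiliary run is the true run. Its output has $|x_K|<r/3$, so (9) holds. Averaging over the orthonormal systems gives one fixed $f$ for which (9) holds with probability at least $9/10$ over the seed. Undoing the normalization completes the proof. ∎
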